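\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Ep}{\mathrm{E}_{p^*}}
\newcommand{\En}{\mathrm{E}_{n^*}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\Qm}{\mathbb{Q}_m}

\title{\large\bf Optimality of Noise Contrastive Estimation\\
from a Single Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Noise contrastive estimation (NCE) fits an unnormalized model by comparing the
data with a sample from an auxiliary distribution. Uehara, Matsuda and Komaki
showed that the logistic objective function gives the smallest asymptotic
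variance in a large class of such estimators, and they computed that variance.

We give a shorter proof. The asymptotic covariance between an NCE estimator and
the logistic one takes one line to compute, and it is the same for all
estimators. This line yields the lower bound, its value and its equality case.
The bound for NCE with estimated auxiliary parameters then follows without a
further inequality, in a sharper form.
\end{quotation}

\section{Introduction}

We consider inference on $\theta$ in a density
\[
\frac{\exp(-h(x;\theta))}{Z(\theta)},\qquad
Z(\theta)=\int\exp(-h(x;\theta))\,\mathrm{d}\mu(x),
\]
when $Z(\theta)$ cannot be evaluated, as happens for Markov random fields and
many truncated distributions. Noise contrastive estimation (NCE; \citealp{GH})
treats $-\log Z(\theta)$ as one more parameter and identifies it with the help
of an auxiliary sample. \citet{PGH} and \citet{GHi} extended it to a family of
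objective functions, indexed by a convex function $f$.

\citet{UMK}, henceforth UMK, determined the best $f$. Their main result,
Theorem 3, states that the logistic objective function minimizes the asymptotic
variance for every auxiliary distribution, and it gives the minimum. Their
Theorem 4 is a companion bound for the estimator that plugs in a maximum
likelihood estimate of the auxiliary parameter. The proofs start from a limit
theorem for stratified samples, calculate the blocks of a sandwich formula and
multiply it out. The result is reduced to a matrix product minus a constant,
and the product is factored through square roots of a weight. A matrix
Cauchy--Schwarz inequality, with its equality case, is then applied once for
Theorem 3 and twice for Theorem 4.

In this paper, we replace these calculations with one covariance. First, we
rescale the estimating equations so that the estimation error is, to first
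order, the estimating function itself. The ordinary central limit theorem then
suffices. Second, we compute the covariance of an arbitrary estimator with the
logistic one. The logistic weight cancels, leaving a constant, and Theorem 3
follows because the difference of the two estimators has a nonnegative variance.
The variance of the competing estimator is never evaluated. Finally, we deduce
Theorem 4 from the case of Theorem 3 in which the two distributions coincide.
The argument covers arbitrary vector-valued estimating functions. It also shows
that two side claims of UMK need adjustment, namely uniqueness up to a scalar in
Theorem 3 and attainment of one matrix entry in Theorem 4.

There are three closely related lines of work. First, the optimal weight was
found by \citet{Bennett} and \citet{MW} when only the normalizing constant is
unknown; \citet{Tan} treated several constants by the matrix Cauchy--Schwarz
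inequality. \citet{Qin} proved the optimality of the same weight in density
ratio models, which include NCE, building on \citet{PP}. \citet{BRW} proved
efficiency of case-control logistic regression by semiparametric theory. Second,
checking optimality through a covariance is a classical idea
\citep{LS,Hausman,Heyde}, and \citet{KSS} applied it to divergence estimation in
density ratio models. Third, the plug-in is known to act as a projection
\citep{HE,HYE}, as UMK also explain in their appendix. Our contribution is thus
a shorter derivation from known principles. We rely on \citet{KSS} for the
statement of Qin's theorem, and we have not compared our proof with Qin's own.

Section 2 defines the estimators, Section 3 gives their limit distributions, and
Section 4 states the optimality results. Theorems are numbered as in UMK. The
proofs are in the appendix, with that of the main theorem in
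Section~\ref{sec:mainproof}. They use no result of UMK or of the works above.

\section{Preliminary: The NCE estimators}

Let $p(x;\alpha)=\exp(c-h(x;\theta))$, where
$\alpha=(c,\theta^\top)^\top\in\mathbb{R}^d$. Let $n(x;\beta)$ be a normalized
auxiliary model, and put $\gamma=(\alpha,\beta)$ and
$r_\gamma=p(\cdot;\alpha)/n(\cdot;\beta)$. We observe two independent i.i.d.\
samples: $x_1,\dots,x_{m_1}$ from the probability density
$p^*=p(\cdot;\alpha^*)$, and $y_1,\dots,y_{m_2}$ from $n^*=n(\cdot;\beta^*)$.
Averages over them are written $\Pm$ and $\Qm$, respectively. With $m=m_1+m_2$,
we assume that $m_1/m\to\lambda\in(0,1)$ and put $\kappa=1-\lambda$. The set
$\{p(\cdot;\alpha)>0\}$ does not depend on $\alpha$, and $n(\cdot;\beta)$ is
positive on it. Points $y_j$ outside it contribute zero to the next two
displays.

For a smooth strictly convex $f$, the objective function of NCE is
\[
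\ell_m(\gamma)=-\Pm f'(r_\gamma)+\Qm\{r_\gamma f'(r_\gamma)-f(r_\gamma)\}.
\]
Its negative gradient in $\alpha$ is
\begin{equation}\label{eq:D}
D_m(\gamma)=\Pm\phi_\gamma-\Qm(r_\gamma\phi_\gamma),
\end{equation}
with $\phi_\gamma=r_\gamma f''(r_\gamma)\nabla_\alpha\log p(\cdot;\alpha)$.
These functions form the class $\mathcal{O}$ of UMK. Their broader class
$\mathcal{L}$ consists of the functions
$\psi_\gamma\nabla_\alpha\log p(\cdot;\alpha)$ with a positive scalar weight
$\psi_\gamma(x)$. We allow any $\mathbb{R}^d$-valued $\phi_\gamma$ in
\eqref{eq:D}.

The estimator $\hat\alpha_{NC}$ solves $D_m(\alpha,\beta^*)=0$. The plug-in
estimator $\hat\alpha_{PL}$ is the first component of a solution $\hat\gamma$ of
\[
D_m(\gamma)=0,\qquad S_m(\beta):=\Qm\nabla_\beta\log n(\cdot;\beta)=0.
\]

\section{Asymptotic behavior of the estimators}

\subsection{Setting}

The point $\gamma^*=(\alpha^*,\beta^*)$ is interior to the parameter space
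$\Theta_\alpha\times\Theta_\beta$. We write $r$, $\phi$ and $\psi$ for the
functions evaluated at $\gamma^*$, and set
\[
s=\nabla_\alpha\log p|_{\alpha^*}=(1,-\nabla_{\theta^\top}h|_{\theta^*})^\top,
\qquad w=\kappa+\lambda r,\qquad e=(1,0,\dots,0)^\top.
\]
The symbol $\succeq$ is the positive semidefinite order. We repeatedly use the
change of measure $\En[rv]=\Ep[v]$. For the plug-in estimator we also need
\[
t=\nabla_\beta\log n|_{\beta^*},\qquad K=\Ep[\phi t^\top],\qquad
F=\En[tt^\top].
\]
As in UMK, the auxiliary model is regular: $\En[t]=0$, and $F$ is finite,
nonsingular and equal to $-\En[\nabla_\beta^2\log n|_{\beta^*}]$.

\begin{definition}[Admissible and standardized functions]
The function $\phi$ is admissible if
$\Ep[w\|\phi\|^2]=\kappa\Ep\|\phi\|^2+\lambda\En\|r\phi\|^2$ is finite and
$J=\Ep[\phi s^\top]$ exists and is nonsingular. Its standardized version is
$u=J^{-1}\phi$.
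\end{definition}

Every standardized function satisfies
\begin{equation}\label{eq:std}
\Ep[us^\top]=I,\qquad \Ep[u]=\En[ru]=e.
\end{equation}
The second relation is the first column of the first, because the first
coordinate of $s$ is $1$.

\subsection{Consistency and limit distribution}

The first theorem is standard. We include it to keep the paper self-contained.

\begin{theorem}[Consistency]\label{thm:cons}
Let the parameter space be compact, and let the summands of $(D_m,S_m)$ be
continuous in $\gamma$ and dominated by integrable functions. If the expectation
of $(D_m,S_m)$ vanishes only at $\gamma^*$, then $\hat\alpha_{NC}$ and
$\hat\gamma$ are consistent. This condition holds for $\phi\in\mathcal{O}$ if
both models are identifiable, the parameter space is convex,
$\mathrm{E}[\ell_m(\alpha,\beta^*)]$ is finite and convex in $\alpha$, and
$-\En[\log n(\cdot;\beta)]$ is finite and convex in $\beta$.
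\end{theorem}

To describe the limit distribution, take independent $X\sim p^*$ and
$Y\sim n^*$, and put
\[
T(u)=\frac{u(X)}{\sqrt\lambda}-\frac{r(Y)u(Y)}{\sqrt\kappa}.
\]

\begin{theorem}[Asymptotic normality]\label{thm:an}
Assume that (1) $\hat\alpha_{NC}$ and $\hat\gamma$ are consistent; (2) $\phi$ is
admissible; (3) near $\gamma^*$, the functions $\phi_\gamma$, $r_\gamma$ and
$\nabla_\beta\log n$ are continuously differentiable in $\gamma$; and (4) the
Jacobian of $(D_m,S_m)$ has integrable summands and converges in probability,
uniformly near $\gamma^*$, to its expectation, which is continuous at
$\gamma^*$. Let $g=J^{-1}KF^{-1}t$. Then $\sqrt m(\hat\alpha_{NC}-\alpha^*)$ and
$\sqrt m(\hat\alpha_{PL}-\alpha^*)$ converge in law to centered normal
distributions with variances
\begin{align}
V_{NC}(\phi)&=\lambda^{-1}\var_{p^*}[u]+\kappa^{-1}\var_{n^*}[ru]
   =\var[T(u)],\label{eq:VNC}\\
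V_{PL}(\phi)&=\lambda^{-1}\var_{p^*}[u]+\kappa^{-1}\var_{n^*}[ru-g]
   =V_{NC}(\phi)-\kappa^{-1}\var_{n^*}[g].\label{eq:VPL}
\end{align}
For $\hat\alpha_{NC}$, the conditions are needed only with $\beta$ fixed at
$\beta^*$.
\end{theorem}

These are the variances of UMK. Their matrices are $A=-\lambda\kappa J$,
$B=\lambda\kappa K$, $C=\lambda\kappa F$ and
$G=\lambda\kappa(\kappa\var_{p^*}[\phi]+\lambda\var_{n^*}[r\phi])$, so that
$V_{NC}=A^{-1}GA^{-\top}$ and
$V_{PL}=A^{-1}(G-\lambda BC^{-1}B^\top)A^{-\top}$.

\section{Objective functions with the smallest asymptotic variance}

The expressions \eqref{eq:VNC} and \eqref{eq:VPL} are defined for every
admissible function $\phi$ of $x$. We minimize them over all such functions, and
hence in particular over $\mathcal{L}$ and $\mathcal{O}$.

\subsection{Optimal $\phi$ for $\hat\alpha_{NC}$}

The logistic objective function is the one generated by
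\[
f_0(z)=z\log z-\Big(\frac\kappa\lambda+z\Big)
       \log\Big(1+\frac\lambda\kappa z\Big).
\]
The following is the main theorem.

\begin{theorem}[Minimum asymptotic variance of $\hat\alpha_{NC}$]
\label{thm:main}
Let $H=\Ep[ss^\top/w]$ be finite and nonsingular. Every admissible $\phi$
satisfies
\[
V_{NC}(\phi)\succeq V_0:=\frac{1}{\lambda\kappa}\big(H^{-1}-ee^\top\big).
\]
Equality holds if and only if $\phi=Ms/w$, $p^*$-almost surely, for a
nonsingular constant matrix $M$. In particular, it holds for the element of
$\mathcal{O}$ generated by $f_0$.
\end{theorem}

We make two comments. First, the proof identifies the excess $V_{NC}(\phi)-V_0$
as the asymptotic variance of the difference between the given estimator and the
logistic one. To first order, every NCE estimator is the logistic estimator plus
uncorrelated noise.

Second, UMK describe the minimizer in $\mathcal{L}$ as $s/w$ up to scale. A
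matrix factor $M$ leaves the roots of \eqref{eq:D} unchanged, so this is always
true if scale means such a factor. If it means a scalar, it is true exactly in
the following case. We say that $s$ \emph{splits} if
$\mathbb{R}^d=E_1\oplus E_2$ for nonzero subspaces with $s\in E_1\cup E_2$,
$p^*$-almost surely.

\begin{corollary}[Uniqueness of the weight]\label{cor:unique}
In Theorem~\ref{thm:main}, all minimizers in $\mathcal{L}$ are almost surely
scalar multiples of $s/w$ if and only if $s$ does not split. It does not split
if it is continuous on the support of $p^*$ and that support is connected.
\end{corollary}

The exception does occur. In the Bernoulli model $h(x;\theta)=-\theta x$ on
$\{0,1\}$, the vector $s$ takes only the values $(1,0)^\top$ and $(1,1)^\top$,
so it splits.

\subsection{Optimal $\phi$ and $n(x;\beta)$ for $\hat\alpha_{PL}$}

By \eqref{eq:VPL}, the plug-in can at best remove the contribution of the
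auxiliary sample. What remains is controlled by Theorem~\ref{thm:main}.

\begin{theorem}[Minimum asymptotic variance of $\hat\alpha_{PL}$]\label{thm:pl}
Let $\Omega=\Ep[ss^\top]$ be finite and nonsingular. For every auxiliary model
and every admissible $\phi$,
\begin{equation}\label{eq:plbound}
V_{PL}(\phi)\succeq\frac1\lambda\big(\Omega^{-1}-ee^\top\big).
\end{equation}
Equality holds when $f(z)=z\log z$ and
$n(x;\beta)=\exp(-h(x;\beta))/Z(\beta)$ near $\beta^*=\theta^*$.
\end{theorem}

The bound stated by UMK is $(\kappa\Omega^{-1}-ee^\top)/(\lambda\kappa)$. It
equals the right-hand side of \eqref{eq:plbound} minus $ee^\top/\kappa$, so their
inequality follows. Their claim of attainment holds in every entry except the
variance of $\hat c$, where \eqref{eq:plbound} gives the correct value. For
example, $h(x;\theta)=(x-\theta)^2/2$ on $\mathbb{R}$ has $\Omega=I$, and that
entry of their bound is the negative number $-1/\kappa$.

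\begin{thebibliography}{99}\small

\bibitem[Bennett(1976)]{Bennett}
Bennett, C. H. (1976). Efficient estimation of free energy differences from
Monte Carlo data. {\it J. Comput. Phys.} 22, 245--268.

\bibitem[Breslow et~al.(2000)]{BRW}
Breslow, N. E., Robins, J. M. and Wellner, J. A. (2000). On the semi-parametric
efficiency of logistic regression under case-control sampling. {\it Bernoulli}
6, 447--455.

\bibitem[Gutmann and Hirayama(2011)]{GHi}
Gutmann, M. U. and Hirayama, J. (2011). Bregman divergence as general framework
to estimate unnormalized statistical models. {\it Proc. UAI}. arXiv:1202.3727.

\bibitem[Gutmann and Hyv\"arinen(2012)]{GH}
Gutmann, M. U. and Hyv\"arinen, A. (2012). Noise-contrastive estimation of
unnormalized statistical models, with applications to natural image statistics.
{\it J. Mach. Learn. Res.} 13, 307--361.

\bibitem[Hausman(1978)]{Hausman}
Hausman, J. A. (1978). Specification tests in econometrics. {\it Econometrica}
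46, 1251--1271.

\bibitem[Henmi and Eguchi(2004)]{HE}
Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and
projected estimating functions. {\it Biometrika} 91, 929--941.

\bibitem[Henmi et~al.(2007)]{HYE}
Henmi, M., Yoshida, R. and Eguchi, S. (2007). Importance sampling via the
estimated sampler. {\it Biometrika} 94, 985--991.

\bibitem[Heyde(1997)]{Heyde}
Heyde, C. C. (1997). {\it Quasi-Likelihood and Its Application}. Springer.

\bibitem[Kanamori et~al.(2012)]{KSS}
Kanamori, T., Suzuki, T. and Sugiyama, M. (2012). $f$-divergence estimation and
two-sample homogeneity test under semiparametric density-ratio models.
{\it IEEE Trans. Inform. Theory} 58, 708--720. arXiv:1010.4945.

\bibitem[Lehmann and Scheff\'e(1950)]{LS}
Lehmann, E. L. and Scheff\'e, H. (1950). Completeness, similar regions, and
unbiased estimation: Part I. {\it Sankhy\=a} 10, 305--340.

\bibitem[Meng and Wong(1996)]{MW}
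Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants
via a simple identity: a theoretical exploration. {\it Statist. Sinica} 6,
831--860.

\bibitem[Pihlaja et~al.(2010)]{PGH}
Pihlaja, M., Gutmann, M. and Hyv\"arinen, A. (2010). A family of computationally
efficient and simple estimators for unnormalized statistical models.
{\it Proc. UAI}, 442--449.

\bibitem[Prentice and Pyke(1979)]{PP}
Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and
case-control studies. {\it Biometrika} 66, 403--411.

\bibitem[Qin(1998)]{Qin}
Qin, J. (1998). Inferences for case-control and semiparametric two-sample
density ratio models. {\it Biometrika} 85, 619--630.

\bibitem[Tan(2004)]{Tan}
Tan, Z. (2004). On a likelihood approach for Monte Carlo integration.
{\it J. Amer. Statist. Assoc.} 99, 1027--1036.

\bibitem[Uehara et~al.(2018)]{UMK}
Uehara, M., Matsuda, T. and Komaki, F. (2018). Analysis of noise contrastive
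estimation from the perspective of asymptotic variance. arXiv:1808.07983.

\bibitem[van~der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University
Press.

\end{thebibliography}

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:cons}}

Averages of i.i.d.\ functions that are continuous in a compact parameter and
have an integrable envelope converge uniformly to their expectation
\citep[Example 19.8]{vdV}. Hence the expected estimating function, evaluated at
the estimator, tends to zero in probability. It is continuous and has a single
zero on a compact set, so the estimator converges to that zero.

For the last assertion, domination allows differentiation under the expectation.
Thus $-\mathrm{E}[S_m(\beta)]$ and $-\mathrm{E}[D_m(\alpha,\beta^*)]$ are the
gradients of the two convex functions in the statement, and they can vanish only
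at minimizers. Up to constants, these functions are the Kullback--Leibler
divergence $\En[\log\{n^*/n(\cdot;\beta)\}]$ and, with $\gamma=(\alpha,\beta^*)$,
\[
\int_{\{p^*>0\}}\{f(r)-f(r_\gamma)-f'(r_\gamma)(r-r_\gamma)\}\,n^*\,\mathrm{d}\mu .
\]
By strict convexity of $-\log$ and $f$, and by identifiability, their only
minimizers are $\beta^*$ and $\alpha^*$. \qed

\subsection{Proof of Theorem \ref{thm:an}}

At $\gamma^*$, the product rule gives
\[
\nabla_{\gamma^\top}D_m
=\big\{\Pm\nabla_{\gamma^\top}\phi-\Qm(r\nabla_{\gamma^\top}\phi)\big\}
 -\Qm\big\{r\phi\,(s^\top,-t^\top)\big\}.
\]
The first term has mean zero by the change of measure. So $D_m$ has expected
Jacobian $(-J,K)$, while $S_m$ has expected Jacobian $(0,-F)$. The recombined
system
\[
\Psi_m=\begin{pmatrix}J^{-1}(D_m+KF^{-1}S_m)\\ F^{-1}S_m\end{pmatrix}
\]
therefore has expected Jacobian $-I$ at $\gamma^*$, and it vanishes at
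$\hat\gamma$. Integrating its Jacobian along the segment from $\gamma^*$ to
$\hat\gamma$ and using (1), (3) and (4), we obtain
\[
\Psi_m(\gamma^*)=(I+o_p(1))(\hat\gamma-\gamma^*).
\]
The left-hand side has mean zero and variance $O(1/m)$. Hence
$\hat\gamma-\gamma^*=\Psi_m(\gamma^*)+o_p(m^{-1/2})$, and the first block reads
\begin{equation}\label{eq:lin}
\hat\alpha_{PL}-\alpha^*=\Pm u-\Qm(ru-g)+o_p(m^{-1/2}).
\end{equation}
The same argument with $\Psi_m=J^{-1}D_m(\cdot,\beta^*)$ gives \eqref{eq:lin}
for $\hat\alpha_{NC}$, with $g$ replaced by $0$. The central limit theorem for
the two independent averages yields the stated limits. The last equality in
\eqref{eq:VPL} holds because $\cov_{n^*}[ru-g,t]=J^{-1}K-J^{-1}K=0$, so that
$ru-g$ and $g$ are uncorrelated. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

The function $s/w$ is admissible with $J=H$, and its standardized version is
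$u_0=H^{-1}s/w$. For any standardized $u$, independence of $X$ and $Y$, the
change of measure and \eqref{eq:std} give
\begin{equation}\label{eq:key}
\lambda\kappa\,\cov[T(u),T(u_0)]
=\Ep[(\kappa+\lambda r)uu_0^\top]-ee^\top
=\Ep[us^\top]H^{-1}-ee^\top
=\lambda\kappa V_0 .
\end{equation}
Taking $u=u_0$ shows that $\var[T(u_0)]=V_0$. Therefore
\[
0\preceq\var[T(u)-T(u_0)]=V_{NC}(\phi)-2V_0+V_0=V_{NC}(\phi)-V_0,
\]
which is the inequality.

Equality forces $\var_{p^*}[u-u_0]=0$. Both functions have mean $e$, so $u=u_0$
and $\phi=JH^{-1}s/w$ almost surely. Conversely, $\phi=Ms/w$ gives $J=MH$ and
$u=u_0$. Finally, $f_0'(z)=\log z-\log(1+\lambda z/\kappa)$, so
$rf_0''(r)=\kappa/w$, and $f_0$ generates $\phi=\kappa s/w$. \qed

\begin{remark}
Equation \eqref{eq:key} shows where the logistic weight comes from. The two
samples contribute the factors $\kappa$ and $\lambda r$ to every covariance.
Dividing $s$ by their sum leaves only the moments fixed by \eqref{eq:std}.
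\end{remark}

\subsection{Proof of Theorem \ref{thm:pl}}

Keep the function $\phi$ fixed, and apply Theorem~\ref{thm:main} with $p^*$ in
place of $n^*$. Then $\phi$ is still admissible, $u$ is unchanged, $r=w=1$ and
$H=\Omega$. The conclusion reads $\var_{p^*}[u]\succeq\Omega^{-1}-ee^\top$, with
equality for $\phi=s$. For the original auxiliary model, \eqref{eq:VPL} gives
$V_{PL}(\phi)\succeq\lambda^{-1}\var_{p^*}[u]$, and \eqref{eq:plbound} follows.

In the stated special case, $\phi=s$, $r=1$ and
$t=-\nabla_\theta h|_{\theta^*}-\nabla\log Z(\theta^*)$. Thus $ru-g$ is an affine
function of $t$. It is also uncorrelated with $t$, so its variance is zero and
\eqref{eq:plbound} is an equality. \qed

\subsection{Proof of Corollary \ref{cor:unique}}

The vector $s$ is never zero. Since $H$ is nonsingular, no proper subspace
contains $s$ almost surely. If $\psi s$ is a minimizer, then $Ms=(\psi w)s$
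almost surely, so the real eigenspaces of $M$ span $\mathbb{R}^d$. Unless
$\psi w$ is almost surely constant, there are at least two of them. One of them
and the sum of the others then split $s$.

Conversely, suppose that $E_1$ and $E_2$ split $s$. The events $\{s\in E_1\}$
and $\{s\in E_2\}$ are disjoint, and both have positive probability. Put
$\psi=1/w$ on the first and $\psi=2/w$ elsewhere. Then $\psi s=Ms/w$ almost
surely, where $M$ acts as $1$ on $E_1$ and as $2$ on $E_2$. This minimizer is
not a scalar multiple of $s/w$. If $s$ is continuous on the support of $p^*$,
the two events partition the support into nonempty closed sets, so the support
is not connected. \qed

\end{document}
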